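# METRIC LABELING IS UNIQUE-GAMES-HARD ON EVERY METRIC THAT IS HARD TO PARTITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known hardness results for metric labeling concern particular label metrics. We prove a lower bound that applies to all of them. Let $L$ be any metric on $k$ labels. Let $\sigma$ be its separation modulus, which measures the quality of its best random partitions of bounded diameter, and let $\alpha$ be the integrality gap of the earthmover relaxation over $L$. We show that $\sigma\le (C\alpha)^{t/2}(\log k)^{1/(t+1)}$ for every integer $t\ge1$. Assuming the unique games conjecture, metric labeling over $L$ is therefore NP-hard to approximate within $\Omega((\log k)^{\epsilon^2/2})$ whenever $\sigma\ge(\log k)^\epsilon$, and within $\Omega(\log k)$ whenever $\sigma=\Omega(\log k)$.

This yields a converse to the tree embedding algorithm of Kleinberg and Tardos. Consider a family of metrics of polylogarithmic aspect ratio, or a family of snowflake metrics with a fixed exponent. Its integrality gap is $(\log k)^{o(1)}$ if and only if it embeds into random ultrametrics with distortion $(\log k)^{o(1)}$, and if and only if its earthmover distance embeds into $L_1$ with distortion $(\log k)^{o(1)}$. For arbitrary families, the first equivalence holds for the problem whose labels are pairs of points.

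**Key words.** metric labeling, hardness of approximation, random partitions, tree embeddings, earthmover distance.

**AMS subject classifications.** 68Q17, 68W25, 68R12, 90C27

## 1. Introduction.

An instance of metric labeling [15] consists of a graph $G=(V,E)$ with edge weights $w\ge0$, a metric space $(L,d)$ of $k$ labels, and costs $c(v,x)\ge0$ for giving label $x$ to vertex $v$. One seeks a labeling $f:V\to L$ that minimizes

$$\sum_{v\in V}c(v,f(v))+\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

In a classification task the graph and the costs come from the data, while the metric is part of the model. The relevant question is therefore how well the problem can be approximated *over a given metric*.

Kleinberg and Tardos [15] gave a general upper bound. If $L$ embeds into a random dominating ultrametric with expected distortion $\tau$, in the sense of Bartal [3], then their algorithm has ratio $O(\tau)$. One can always take $\tau=O(\log k)$ [9]. Chekuri et al. [6] obtained the same guarantee from the earthmover relaxation, which was studied further by Archer et al. [1]. Better algorithms are known for the line and the truncated line [12, 6].

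Chuzhoy and Naor [8] proved that no $(\log |V|)^{1/2-\delta}$-approximation exists unless NP has quasi-polynomial time algorithms. Their label metric is built from the formula being reduced. Karloff et al. [13] showed that the earthmover relaxation has gap $\Omega(\log k)$ over an expander. Manokaran et al. [17] converted every such gap into a hardness result under the unique games conjecture (UGC), a proof of which has recently been announced [19]. Chen and Zhu [7] followed this route to nearly logarithmic hardness for 0-extension, again over specially constructed metrics.

A related line of work bounds the $L_1$-distortion of the earthmover distance over cubes and grids [14, 18, 11]. Li and Anantharam [16] give lower bounds for couplings that preserve all marginals. Those bounds do not by themselves give integrality gaps, since a rounding procedure is free to distort the marginals. To our knowledge, no earlier result derives hardness over an arbitrary metric from the absence of good partitions or tree embeddings.

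*Our Results.* Let $\alpha(L)$ be the integrality gap over $L$, and let $\sigma(L)$ be the separation modulus, the analogue of $\tau$ for a single scale. We prove that for every metric $L$ and every integer $t\ge1$,

$$\sigma(L)\le (C\alpha(L))^{t/2}(\log k)^{1/(t+1)},$$

where $C$ is an absolute constant (Theorem 4.4). Under the UGC, every metric whose separation modulus is a positive power of $\log k$ is thus hard within a positive power of $\log k$. Every metric with $\sigma=\Omega(\log k)$ is hard within $\Omega(\log k)$, which is optimal. The same inequality holds with $\alpha(L)$ replaced by the $L_1$-distortion of the earthmover distance (Theorem 4.5).

We then pass from partitions to embeddings (Theorem 5.4). For families of polylogarithmic aspect ratio, and for snowflakes with a fixed exponent, the gap is $(\log k)^{o(1)}$ exactly when the Kleinberg–Tardos guarantee is. Some restriction is needed here, because the $k$-point path has $\tau=\Theta(\log k)$ and $\alpha=1$. The restriction disappears for labels with two coordinates: for every metric, $\tau(L)\ge(\log k)^\epsilon$ implies $\alpha(L\times L)=\Omega((\log k)^{\epsilon^2/36})$.

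These results separate powers of $\log k$ from ratios of the form $(\log k)^{o(1)}$. In general they do not determine the exponent, and they do not characterize the metrics with constant gap.

*Organization.* Section 2 collects definitions and tools. Section 3 extracts small sets with small boundary from an arbitrary rounding procedure and proves the case $t=1$. Section 4 proves the main theorem, and Section 5 treats tree embeddings.

## 2. Preliminaries.

Logarithms are natural, $k\ge3$, and $C$ denotes absolute constants. The closed ball of radius $r$ around $x$ is $B(x,r)$. The aspect ratio $\Phi(L)$ is the largest distance divided by the smallest nonzero one.

For distributions $\mu,\nu$ on $L$, let $\mathrm{EMD}(\mu,\nu)$ be the least value of $\mathbb E\,d(x,y)$ over couplings with $x\sim\mu$ and $y\sim\nu$. The earthmover relaxation assigns a distribution $\mu_v$ to each vertex and minimizes

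$$\sum_{v,x}c(v,x)\mu_v(x)+\sum_{(u,v)\in E}w(u,v)\,\mathrm{EMD}(\mu_u,\mu_v).$$

We use four parameters, each at least 1.

- $\alpha(L)$ is the supremum of the ratio between the integral and fractional optima, over all instances with label metric $L$.
- $\beta(L)$ is the least distortion with which the space of distributions on $L$, under EMD, embeds into $L_1$.
- $\sigma(L)$ is the least $\sigma$ such that, for every $\Delta>0$, some random partition of $L$ into sets of diameter at most $\Delta$ separates each pair $x,y$ with probability at most $\sigma d(x,y)/\Delta$.
- $\tau(L)$ is the least $\tau$ such that some random ultrametric $\hat d\ge d$ satisfies $\mathbb E\,\hat d\le\tau d$.

THEOREM 2.1 ([15, 6, 5]). *For every fixed $L$, metric labeling over $L$ has a polynomial time $O(\tau(L))$-approximation. Moreover, $\alpha(L)$ and $\beta(L)$ are $O(\tau(L))$.*

THEOREM 2.2 ([17]). *Assume the UGC. For every fixed $L$ with rational distances and every $1\le a<\alpha(L)$, it is NP-hard to approximate metric labeling over $L$ within $a$.*

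All our hardness statements come from Theorem 2.2. The bounds on $\alpha(L)$ are unconditional, and they use the relaxation only through the following lemma.

LEMMA 2.3. *For every finite family of distributions on $L$ there is a random map $F$ from the family to $L$ such that, for all members $\mu,\nu$ and all labels $x$,*

$$\mathbb E\,d(F(\mu),F(\nu))\le\alpha(L)\,\mathrm{EMD}(\mu,\nu),\qquad \Pr[F(\mu)=x]\le\alpha(L)\,\mu(x).$$

*In particular, $F(\mu)$ lies in the support of $\mu$.*

*Proof.* These are finitely many linear inequalities in the law of $F$. If they are infeasible, some nonnegative combination of them is violated by every deterministic map. Take the distributions as vertices, and the coefficients as edge weights and assignment costs. Every labeling of this instance costs more than $\alpha(L)$ times the evident fractional solution, a contradiction. □

To bound $\sigma(L)$ we solve the following *cutting problem*. We are given a set $X\subseteq L$ with at least two points, a number $D\ge\operatorname{diam}X$, and positive weights $w$ on the pairs of $X$. We must partition $X$ into sets of diameter at most $D/2$, and we pay the weight of the separated pairs. Define the measure $m(x)=\sum_{y\in X}w(x,y)d(x,y)$.

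LEMMA 2.4. *If every cutting problem has a solution of cost at most $Z\,m(X)/D$, then $\sigma(L)\le2Z$.*

*Proof.* By the minimax theorem, $X$ has a random partition into sets of diameter at most $D/2$ that separates $x,y$ with probability at most $2Zd(x,y)/D$. Start from $L$ and apply this to all current parts with $D=2^j\Delta$, for $j$ decreasing to 1. The probabilities sum to at most $2Zd(x,y)/\Delta$. □

The next lemma is standard region growing [10].

LEMMA 2.5. *Let $U\subseteq X$ and $\lambda\ge1$. If $m(U\cap B(x,D/8))>e^{-\lambda}m(U)$ for some $x$, then some nonempty $A\subseteq U$ of diameter at most $D/2$ has $w(A,U\setminus A)\le32\lambda\, m(A)/D$.*

*Proof.* For $D/8\le\rho\le D/4$ put $A_\rho=U\cap B(x,\rho)$ and

$$W(\rho)=m(A_{D/8})+\int_{D/8}^{\rho}w(A_z,U\setminus A_z)\,dz.$$

A pair that contributes to the integral has an endpoint in $A_\rho$, and it contributes at most its weight times its length. Hence $W(\rho)\le2m(A_\rho)$. If no $A_\rho$ is as required, then $W'\ge16\lambda W/D$. This gives $W(D/4)\ge e^{2\lambda}W(D/8)>e\,m(U)$, which is impossible. □

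## 3. A Simple $\sigma^2/\log k$ Hardness.

A rounding procedure must choose one label from any list of $q$ labels. We fix $q-1$ random labels and consider the set of labels that would be chosen if added to the list. This set is typically small and has small boundary. The device is borrowed from the reduction of small set expansion to unique games by Raghavendra and Steurer [20].

DEFINITION 3.1. *Let $a\ge1$. The metric $L$ is* $a$-hashable *if the following holds. Let $U\subseteq L$ have diameter at most $D$, let $0<r\le D$, and let $q\ge(64aD/r)^4$ be an integer. Let $p$ be a distribution on $U$ with $p(B(x,r))\le q^{-2}$ for all $x\in U$. Then there are weights $b_A\ge0$, for $A\subseteq U$, such that*

$$\sum_A b_A\,|1_A(x)-1_A(y)|\le \frac{a\,d(x,y)}r\quad\text{for all }x,y\in U,\tag{3.1}$$

$$\sum_{A:\ p(A)\le q^{-1/2}}b_A\,p(A)\ge\frac14.\tag{3.2}$$

LEMMA 3.2. *Every metric $L$ is $\alpha(L)$-hashable.*

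*Proof.* Write $a=\alpha(L)$. Identify a multiset with its empirical distribution, and apply Lemma 2.3 to all multisets of $q$ or $q+1$ points of $U$. Let $S$ consist of $q-1$ independent samples from $p$, and let $\rho$ be uniform in $(0,r)$. Define the random set

$$\mathbf A=\{x\in U:\ d(F(S+x),S)>\rho\},$$

and put $b_A=q\Pr[\mathbf A=A]$. Thus $x\in\mathbf A$ exactly when $F(S+x)=x$ and $d(x,S)>\rho$.

The set $\mathbf A$ separates $x$ from $y$ with probability at most $\mathbb E\,d(F(S+x),F(S+y))/r$. Since $\mathrm{EMD}(S+x,S+y)\le d(x,y)/q$, inequality (3.1) follows.

Now let $x,x'$ be two further independent samples from $p$. With probability at least $1/2$, all distances within $S+x$ exceed $r$. Given $F$ and the multiset $S+x$, the sample $x$ is a uniformly random member of it. Hence $q\,\mathbb E\,p(\mathbf A)\ge1/2$.

Next we bound $\mathbb E\,p(\mathbf A)^2=\Pr[x,x'\in\mathbf A]$. The event $d(x,x')\le r$ has probability at most $q^{-2}$. Suppose that $x,x'\in\mathbf A$ and $d(x,x')>r$. Then $F(S+x+x')$ is at distance more than $\rho$ from $x=F(S+x)$ or from $x'=F(S+x')$. By symmetry,

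$$\mathbb E\,p(\mathbf A)^2\le q^{-2}+2\Pr\big[x\in\mathbf A,\ d(F(S+x),F(S+x+x'))>\rho\big].$$

The last distance exceeds $\rho$ with probability at most $aD/(qr)$, because the two multisets are within earthmover distance $D/q$. This event is determined by $F$, $\rho$, $x'$ and the multiset $S+x$. Given these, at most one of the $q$ choices of $x$ gives $x\in\mathbf A$. Therefore $q\,\mathbb E\,p(\mathbf A)^2\le3aD/(qr)$.

The sets with $p(A)>q^{-1/2}$ thus contribute at most $3aD/(r\sqrt q)\le1/4$ to $\sum_Ab_Ap(A)$. This proves (3.2). □

We can now solve the cutting problem for an $a$-hashable metric. Put $\lambda=C\sqrt{a\log k}$ with $C$ large. We maintain a family of unfinished clusters, initially $\{X\}$. Let $U$ be one of them.

If some ball of radius $D/8$ holds more than an $e^{-\lambda}$ fraction of $m(U)$, we remove a finished set by Lemma 2.5. These steps cost at most $32\lambda m(X)/D$ in total.

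Otherwise, apply Definition 3.1 with $p=m/m(U)$, $r=D/8$ and $q=\lfloor e^{\lambda/2}\rfloor$. By (3.1), $\sum_Ab_Aw(A,U\setminus A)\le4a\,m(U)/D$. By (3.2), some nonempty $A$ has $m(A)\le q^{-1/2}m(U)$ and $w(A,U\setminus A)\le16a\,m(A)/D$. We split $U$ into $A$ and $U\setminus A$. The entropy

$$\sum_U\sum_{x\in U}m(x)\log\frac{m(U)}{m(x)}$$

then falls by at least $m(A)\log\sqrt q\ge\lambda m(A)/8$. It starts at no more than $m(X)\log k$ and never increases, so these steps cost $O(a\log k/\lambda)\,m(X)/D$ in total.

Lemma 2.4 gives $\sigma(L)=O(\sqrt{a\log k})$, and hence $\alpha(L)=\Omega(\sigma(L)^2/\log k)$.

This bound is vacuous when $\sigma(L)\le\sqrt{\log k}$. The reason is that a split gains only as much entropy as is visible at scale $r$, while it is charged against the entropy of individual points. By (3.1), however, the sets we remove are nearly unions of cells of diameter about $r/a$. They can therefore be charged against the entropy at that scale. If that entropy is too large, we can instead split at the finer scale, where each split gains more. The next section combines these two possibilities over $t$ scales.

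## 4. The Main Hardness Result.

Let $L$ be $a$-hashable, and fix an integer $t\ge1$ and a cutting problem. Charging cuts to the logarithm of volume is a familiar technique [21, 2]. Here we use a separate truncated entropy for each scale.

### 4.1. The Potentials.

Put $K=2^{16}a$ and $\lambda=K^{t/2}(\log2k)^{1/(t+1)}$. For $1\le i\le t+1$ let

$$r_i=\frac D{16K^{i-1}},\qquad \lambda_i=\lambda^iK^{-i(i-1)/2}.$$

Then $\lambda_1=\lambda$ and $\lambda_{t+1}=\log2k$. For $1\le i\le t$ we have

$$\lambda_{i+1}/\lambda_i=\lambda K^{-i},\qquad \lambda_i\ge K^{i(t+1-i)/2}\ge K^{t/2}\ge256.\tag{4.1}$$

For nonempty $U\subseteq X$ define

$$\Psi_i(U)=\min_{\mathcal Q}\ \sum_{Q\in\mathcal Q}m(Q)\min\Big\{\lambda_i,\ \log\frac{m(U)}{m(Q)}\Big\},$$

where $\mathcal Q$ ranges over partitions of $U$ into sets of diameter at most $2r_i$. Put $\Psi_i(\emptyset)=0$. Clearly $0\le\Psi_i(U)\le\lambda_im(U)$.

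Fix a minimizing partition and call its parts the $i$-*cells* of $U$. An $i$-cell $Q$ is *heavy* if $m(Q)>e^{-\lambda_i}m(U)$, and *light* otherwise. Let $H_i$ be the union of the heavy $i$-cells.

LEMMA 4.1. *Every ball of radius $r_i$ meets $U\setminus H_i$ in a set of measure at most $e^{-\lambda_i}m(U)$.*

*Proof.* Otherwise, make this intersection a new cell. Its points now cost less than $\lambda_i$ per unit of measure. What remains of each light cell is still light, so no other cost changes. This contradicts minimality. □

LEMMA 4.2. *For every $A\subseteq U$, the quantity $\delta_i=\Psi_i(U)-\Psi_i(A)-\Psi_i(U\setminus A)$ is nonnegative. Suppose that $\theta=m(A)/m(U)\in(0,1)$, and let $G_i(A)$ be the union of the heavy $i$-cells $Q$ with $m(A\cap Q)\ge m(Q)/2$. Then*

$$\delta_i\ge m(G_i(A))\Big(\frac12\log\frac1\theta-\log2\Big).$$

*Proof.* We may assume $0<\theta<1$. Partition $A$ and $U\setminus A$ by their intersections with the $i$-cells of $U$. Bound the inner minimum by $\lambda_i$ for pieces of light cells, and by the logarithm for pieces of heavy cells. Writing $\theta_Q=m(A\cap Q)/m(Q)$, we obtain

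$$\delta_i\ge\sum_{Q\text{ heavy}}m(Q)\Big(\theta_Q\log\frac{\theta_Q}\theta+(1-\theta_Q)\log\frac{1-\theta_Q}{1-\theta}\Big).$$

Each bracket is a relative entropy, so it is nonnegative. It is also at least $\theta_Q\log(1/\theta)-\log2$. □

### 4.2. Finding a Cut.

LEMMA 4.3. *If $H_1=\emptyset$, then there are an index $1\le i\le t$ and a nonempty proper subset $A$ of $U$ such that*

$$w(A,U\setminus A)\le\frac{320\,ta}{r_i\lambda_i}\big(\Psi_{i+1}(U)-\Psi_{i+1}(A)-\Psi_{i+1}(U\setminus A)\big).$$

*Proof.* Write $M=m(U)$. There are at most $k$ light $(t+1)$-cells, each of measure at most $M/(2k)$, so $m(H_{t+1})\ge M/2$. Since $H_1$ is empty, for some $i\le t$ the set $Y=H_{i+1}\setminus H_i$ has measure at least $M/(2t)$.

Let $p$ be the normalized restriction of $m$ to $Y$, and let $q=\lceil e^{\lambda_i/4}\rceil$. By Lemma 4.1 and (4.1), every ball of radius $r_i$ has $p$-measure at most $2te^{-\lambda_i}\le q^{-2}$. Since $z\ge32\log z$ for $z\ge256$, inequality (4.1) also gives $\lambda_i\ge16t\log K$. Thus

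$$q^{1/4}\ge K^t\ge64aD/r_i.$$

Let $b_A$ be the weights that Definition 3.1 provides for $r=r_i$.

We first discard the sets that are small under $p$ but large under $m$. Call $A$ *usable* if $p(A)\le q^{-1/2}$ and $m(A)/M\le2q^{-1/4}$. Averaging (3.1) over $x\sim m/M$ and $y\sim p$ gives

$$\sum_Ab_A\,|m(A)/M-p(A)|\le aD/r_i.$$

A set that occurs in (3.2) and is not usable satisfies $m(A)/M-p(A)\ge q^{-1/4}\ge q^{1/4}p(A)$. Such sets contribute at most $q^{-1/4}aD/r_i\le1/64$ to (3.2).

Next we show that the sets mostly fill the cells they meet. Write $G(A)=G_{i+1}(A)$. Choose $x\sim p$, and then choose $y$ in the $(i+1)$-cell of $x$ with probability proportional to $m$. This cell is heavy, because $Y\subseteq H_{i+1}$. If $x\in A\setminus G(A)$, then $y\notin A$ with probability more than $1/2$. As $d(x,y)\le2r_{i+1}$, inequality (3.1) yields

$$\sum_Ab_A\,p(A\setminus G(A))\le4a\,r_{i+1}/r_i\le1/64.$$

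It follows that $\sum_{A\text{ usable}}b_A\,p(G(A))\ge1/4-1/32\ge1/5$. Using $m(Y)\ge M/(2t)$, and then (3.1) once more, we get

$$\sum_{A\text{ usable}}b_A\,m(G(A))\ge\frac M{10t},\qquad \sum_Ab_A\,w(A,U\setminus A)\le\frac{aM}{2r_i}.$$

Hence some usable $A$ has $m(G(A))>0$ and $w(A,U\setminus A)\le5ta\,m(G(A))/r_i$. This set is nonempty and proper. By Lemma 4.2, splitting along it lowers $\Psi_{i+1}$ by at least

$$m(G(A))\Big(\frac{\lambda_i}{32}-\frac32\log2\Big)\ge\frac{\lambda_i}{64}\,m(G(A)).$$

The lemma follows. □

### 4.3. The Hardness Factor.

Again we maintain a family of unfinished clusters, starting from $\{X\}$. If a cluster has a heavy 1-cell, that cell lies in a ball of radius $D/8$, and we remove a finished set by Lemma 2.5. Otherwise we split the cluster by Lemma 4.3. Each step removes points or splits a cluster properly, so the process ends.

The finished sets are disjoint, so removing them costs at most $32\lambda m(X)/D$. By Lemma 4.2, no step increases the sum of $\Psi_{i+1}$ over the unfinished clusters. This sum starts at no more than $\lambda_{i+1}m(X)$. The splits with index $i$ therefore cost at most

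$$\frac{320\,ta}{r_i\lambda_i}\,\lambda_{i+1}m(X)=\frac{5120\,ta}{K}\cdot\frac{\lambda m(X)}D\le\frac{t\lambda\,m(X)}D.$$

Summing over $i$ and applying Lemma 2.4, we find that every $a$-hashable metric satisfies

$$\sigma(L)\le2(32+t^2)\lambda\le(Ca)^{t/2}(\log k)^{1/(t+1)}.\tag{4.2}$$

By Lemma 3.2 we may take $a=\alpha(L)$. If $\sigma(L)\ge(\log k)^\epsilon$, choose $t=\lfloor2/\epsilon\rfloor$, so that $1/(t+1)\le\epsilon/2$ and $2/t\ge\epsilon$. Together with Theorem 2.2, this gives our main result.

THEOREM 4.4. *For every metric $L$ on $k$ points and every integer $t\ge1$,*

$$\sigma(L)\le(C\alpha(L))^{t/2}(\log k)^{1/(t+1)}.$$

*In particular, $\alpha(L)=\Omega(\sigma(L)^2/\log k)$ and $\alpha(L)=\Omega(\sigma(L)/(\log k)^{1/3})$. If $\sigma(L)\ge(\log k)^\epsilon$ with $0<\epsilon\le1$, then $\alpha(L)=\Omega((\log k)^{\epsilon^2/2})$. Assuming the UGC, for every fixed $L$ with rational distances it is NP-hard to approximate metric labeling over $L$ within any of these factors that exceeds 1.*

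### 4.4. Embeddings of the Earthmover Distance.

The proof of (4.2) used only hashability. This property also follows from an embedding into $L_1$. As in the lower bound of Khot and Naor [14] for the cube, we test the embedding on sparse sets.

THEOREM 4.5. *For every metric $L$ on $k$ points and every integer $t\ge1$, we have $\sigma(L)\le(C\beta(L))^{t/2}(\log k)^{1/(t+1)}$.*

*Proof.* For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the cost of transporting its positive part to its negative part. By the linearization theorem of Naor and Schechtman [18] (see [4] for general finite metrics), there is a linear map $J$ into $L_1$ with $\|\mu\|\le\|J\mu\|_1\le a\|\mu\|$, where $a=O(\beta(L))$. We show that $L$ is $a$-hashable.

Let $U,D,r,q,p$ be as in Definition 3.1. Each coordinate of $J$ integrates $\mu$ against a function on $L$. Decomposing these functions into their level sets in $U$ gives weights $b'_A\ge0$ with

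$$\sum_Ab'_A|1_A(x)-1_A(y)|\le a\,d(x,y),\qquad\sum_Ab'_A|\mu(A)|\ge\|\mu\|$$

for $x,y\in U$ and $\mu$ supported on $U$. Passing to complements, we may assume $p(A)\le1/2$. Averaging the first inequality over $x,y\sim p$ then gives $\sum_Ab'_Ap(A)\le aD$.

Let $\mu=\sum_{j=1}^q(\delta_{x_j}-\delta_{y_j})$, with all points drawn independently from $p$. Each $x_j$ is farther than $r$ from all the $y$'s with probability at least $3/4$, so $\mathbb E\|\mu\|\ge3qr/4$. On the other hand,

$$\mathbb E|\mu(A)|\le\min\{2qp(A),\sqrt{2qp(A)}\}.$$

The sets with $p(A)>q^{-1/2}$ thus contribute at most $\sqrt2\,q^{3/4}aD\le qr/4$ to $\sum_Ab'_A\mathbb E|\mu(A)|$. The remaining sets must satisfy $\sum b'_Ap(A)\ge r/4$. Take $b_A=b'_A/r$. □

## 5. From Partitions to Tree Embeddings.

Take a random partition $\mathcal P_j$ into sets of diameter at most $2^j$ for each integer $j$, using the trivial partition when $2^j\ge\operatorname{diam}L$. For $x\ne y$ let $\hat d(x,y)=2^{j+1}$, where $j$ is the largest index at which $x$ and $y$ are separated. This is an ultrametric that dominates $d$, and

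$$\mathbb E\,\hat d(x,y)\le2d(x,y)+\sum_{j:\ 2^j\ge d(x,y)}2^{j+1}\Pr[\mathcal P_j\text{ separates }x,y].\tag{5.1}$$

This gives the standard bound $\tau(L)=O(\sigma(L)\log2\Phi(L))$ of [3]. The second factor can be avoided unless $L$ contains long, nearly straight chains.

### 5.1. Metrics without Straight Chains.

The following condition is a quantitative form of being a snowflake; compare [22].

DEFINITION 5.1. *Let $s\ge1$ and $0<\eta\le1$. The metric $L$ is* $(s,\eta)$-crooked *if every sequence $x_0,\dots,x_N$ of labels satisfies*

$$\sum_{i<N}d(x_i,x_{i+1})^{1+1/s}\ge\eta\,d(x_0,x_N)^{1+1/s}.$$

LEMMA 5.2. *If $L$ is $(s,\eta)$-crooked, then $\tau(L)=O(\sigma(L)^4s/\eta)$.*

*Proof.* Write $\sigma=\sigma(L)$. Let $d'$ be the shortest path metric for the lengths $d^{1+1/s}$, so that $\eta d^{1+1/s}\le d'\le d^{1+1/s}$. Fix $\Delta>0$.

Take an optimal random partition at scale $\Delta/(16\sigma)$, choose a representative in each part, and let $\pi_x$ be the law of the representative of $x$. Then $\pi_x$ is supported within distance $\Delta/(16\sigma)$ of $x$. The total variation distance between $\pi_x$ and $\pi_y$ is at most $16\sigma^2d(x,y)/\Delta$.

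Now sample an optimal partition $\mathcal P$ at scale $\Delta/2$. Call $x$ *secure* if $\pi_x$ gives mass at least $3/4$ to the part of $x$. The expected mass outside that part is at most $1/8$, so $x$ is secure with probability at least $1/2$. If $x,y$ are secure and lie in different parts, then $\pi_x,\pi_y$ have total variation distance at least $1/2$. Hence $d(x,y)\ge\delta$, where $\delta=\Delta/(32\sigma^2)$, and $d'(x,y)\ge R$, where $R=\eta\delta^{1+1/s}$.

Choose a radius uniformly in $(0,R/2)$. For each part, form the $d'$-neighborhood of that radius around its secure points. These neighborhoods are disjoint and have $d$-diameter at most $\Delta/2+2\delta\le\Delta$. With probability at most $4d'(x,y)/R$, one of them contains exactly one of $x,y$.

Repeat this experiment independently, and assign each point to the first neighborhood that contains it. Each round covers $x$ with probability at least $1/2$. Thus $x,y$ end up separated with probability at most

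$$8d'(x,y)/R=O(\sigma^4/\eta)\,(d(x,y)/\Delta)^{1+1/s}.$$

Substituting in (5.1) gives a geometric series with ratio $2^{-1/s}$, and the lemma follows. □

### 5.2. Pairs of Labels.

Let $L^2$ denote $L\times L$ with the sum of the coordinate distances. A straight chain in $L$ lets two labels of $L^2$ circle around each other until they exchange places, which forces the rounding to jump between them. Karloff et al. [13] exploit such exchanges in lists of two labels. We perform them at many scales at once.

LEMMA 5.3. *Let $a=\alpha(L^2)$. Then $L$ is $(s,\eta)$-crooked with $s=O(a)$ and $\eta=1/(1400a)$.*

*Proof.* Put $h=\lceil15000a\rceil$ and, in this proof, $r_j=16^{j-1}\lceil3600a\rceil$ for $1\le j\le h$. Let $s$ be the least integer with $T=2^s\ge44r_h$. Then $s=O(a)$.

Suppose that some sequence violates Definition 5.1, and take one with the fewest steps. Rescale $d$ so that $d(x_0,x_N)=T$. Then $\sum_id(x_i,x_{i+1})^{1+1/s}<2\eta T$.

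*An approximate line.* Let $f=d(x_0,\cdot)$. For an integer $0\le z\le T$, let $\gamma(z)$ be the first point of the sequence with $f\ge z$. The stretches from $\gamma(z)$ to $\gamma(z+1)$ share no steps. None of them is the whole sequence, since the last step would then be longer than $T-1$. By minimality each stretch satisfies Definition 5.1. Using $d\le1+d^{1+1/s}$, we get

$$\sum_{z<T}d(\gamma(z),\gamma(z+1))\le3T.\tag{5.2}$$

Call $[f(x_i),f(x_{i+1})]$ a *gap* if $f(x_{i+1})-f(x_i)>1$. The gaps have total length at most $2\eta T$. If $f(\gamma(z))-z>r\ge1$, then $z$ and $f(\gamma(z))$ both lie in a gap longer than $r$.

*The configurations.* Take a complete binary tree of height $h$. We give each node $u$ a random position $c_u\in\mathbb Z^2$, and measure distances in the plane by the maximum norm. All choices below are uniform and independent.

- The root is placed at an integer point of $[T/4,3T/4]^2$.
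- A node $u$ of height $j\ge1$ chooses $\zeta_u$ on the cycle of $64r_j$ integer points of norm $8r_j$.
- Its children $v,v'$ choose *offsets* $\omega_v,\omega_{v'}\in\{-r_j,\dots,r_j\}^2$. They are placed at $c_u+\zeta_u+\omega_v$ and $c_u-\zeta_u+\omega_{v'}$.

All descendants on the two sides of $u$ lie within $1.6r_j$ of $c_u+\zeta_u$ and $c_u-\zeta_u$, respectively. A leaf at $(z_1,z_2)$ carries the label $(\gamma(z_1),\gamma(z_2))$. Apply Lemma 2.3 to all multisets of $2^h$ labels of $L^2$. The map $F$ then selects the label of a leaf in every configuration.

Move one leaf by a unit vector, and call the distance between the old and new selected labels the *jump*. Condition on all choices except $F$ and the root position. Each coordinate of the leaf takes any given value with probability at most $2/T$. By (5.2),

$$\mathbb E[\text{jump}]\le6a\,2^{-h}.\tag{5.3}$$

Let $P_j$ be the sum, over all leaves and all four unit vectors, of the probability that the jump is at least $r_j$. Since the $r_j$ grow geometrically, (5.3) gives

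$$\sum_{j=1}^hr_jP_j\le48a.\tag{5.4}$$

We show that $r_jP_j\ge1/300$ for every $j$, which contradicts the choice of $h$.

*Clean nodes.* Fix $j$. A node $u$ of height $j$ is *clean* if neither coordinate of $c_u$ is within $20r_j$ of a gap longer than $r_j$. This excludes at most $84\eta T$ integers, so $u$ fails to be clean with probability at most $336\eta$.

Let $u$ be clean, and map labels back to the plane by applying $f$ to both coordinates. The labels on the two sides of $u$ land within $3r_j$ of $c_u+\zeta_u$ and $c_u-\zeta_u$. Leaves not below $u$ are positioned at least $192r_j$ from $c_u$, so by cleanness their labels land more than $20r_j$ from $c_u$. As $f$ is 1-Lipschitz, these three groups of labels are at mutual distance at least $r_j$. All of this remains true if each leaf is displaced by at most one unit.

For clean $u$, let $\chi_u$ be $1$, $-1$ or $0$ according to whether the selected label is in the first, second or third group. For other $u$ put $\chi_u=0$. The bound on marginals in Lemma 2.3 gives

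$$\sum_u\mathbb E|\chi_u|\ge1-336\eta a\ge3/4.\tag{5.5}$$

*The exchange.* Condition on $F$ and on all choices except $\zeta_u$ and those made below $u$. Negating $\zeta_u$ and exchanging the two subtrees preserves the multiset of labels and negates $\chi_u$. Hence $\chi_u$ has conditional mean zero.

The remaining choices are uniform on a product of paths and cycles. Let $N_\iota$ be the size of factor $\iota$. Let $\partial_\iota\chi_u$ be the change in $\chi_u$ when that coordinate advances one step, and zero at the end of a path. Resampling one coordinate at a time shows that

$$\mathbb E|\chi_u|\le\sum_\iota N_\iota\,\mathbb E|\partial_\iota\chi_u|.\tag{5.6}$$

A step translates one subtree, or two sibling subtrees, by unit vectors. Carry it out one leaf at a time, from left to right. If $\chi_u$ changes, then one of these moves has a jump of at least $r_j$.

Just before a given leaf moves, the leaves already moved form complete subtrees, at most one of each height. The current configuration is therefore obtained by shifting the offsets of the roots of these subtrees. Given the $\zeta$'s, this shift is injective. It takes some offset out of range with probability at most $\sum_i1/(2r_i)\le1/r_1$.

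Outside this exceptional event, the probability of a jump of at least $r_j$ is bounded by the contribution of the leaf to $P_j$. On the exceptional event the root position is still uniform, so (5.3) bounds the conditional probability by $6a2^{-h}/r_j$.

At each height $i\le j$, a leaf is moved by one cycle coordinate and two path coordinates, of total size at most $70r_i$. These sizes sum to at most $75r_j$. Since $|\partial_\iota\chi_u|\le2$, inequalities (5.5) and (5.6) yield

$$\frac34\le150r_j\Big(P_j+\frac{6a}{r_1r_j}\Big)\le150r_jP_j+\frac14.$$

Thus $r_jP_j\ge1/300$ for every $j$. By (5.4), $h\le14400a$, a contradiction. □

### 5.3. The Classification.

Since $L^2$ contains a copy of $L$, we have $\alpha(L)\le\alpha(L^2)$. Theorem 4.4 and Lemmas 5.2 and 5.3 now show that, for every metric and every integer $t\ge1$,

$$\tau(L)\le(C\alpha(L^2))^{2t+2}(\log k)^{4/(t+1)}.\tag{5.7}$$

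Conversely, given an ultrametric that dominates $d$, twice its maximum over the two coordinates is an ultrametric that dominates the metric of $L^2$. Hence $\tau(L^2)\le2\tau(L)$, and $\alpha(L^2)=O(\tau(L))$.

Call $L$ a $\theta$-*snowflake*, for $0<\theta<1$, if $d^{1/\theta}$ is a metric. Such a metric is $(s,1)$-crooked with $s=\max\{1,\theta/(1-\theta)\}$, so $\tau(L)=O_\theta(\sigma(L)^4)$. Recall also that $\tau(L)=O(\sigma(L)\log2\Phi(L))$ for every metric. We combine these bounds with Theorems 2.1, 4.4 and 4.5, taking $t$ to be an arbitrarily large constant. For the explicit exponent below we take $t=\lfloor8/\epsilon\rfloor$ in (5.7).

THEOREM 5.4. *Consider any family of metrics $L$ whose sizes $k$ tend to infinity.*

1. *We have $\alpha(L^2)=(\log k)^{o(1)}$ if and only if $\tau(L)=(\log k)^{o(1)}$. If $\tau(L)\ge(\log k)^\epsilon$ with $0<\epsilon\le1$, then $\alpha(L^2)=\Omega((\log k)^{\epsilon^2/36})$.*
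2. *Suppose that $\log2\Phi(L)=(\log k)^{o(1)}$, or that all the metrics are $\theta$-snowflakes for a fixed $\theta<1$. If one of $\alpha(L)$, $\beta(L)$ and $\tau(L)$ is $(\log k)^{o(1)}$, then so are the other two.*

*Assuming the UGC and P $\ne$ NP, for metrics with rational distances both statements also hold with $\alpha$ replaced by the infimum of the polynomial time approximation ratios over the corresponding fixed label metric.*
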